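# The Minimax Sample Complexity of Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *inverse reinforcement learning* (IRL), the rewards that make an expert optimal form the *feasible reward set*. Metelli, Lazzati and Restelli (2023) proved that estimating this set with a generative model, in the Hausdorff distance induced by the $L_\infty$-norm, takes $\Omega\big(\frac{H^3SA}{\epsilon^2}(S+\log\frac1\delta)\big)$ samples. Here $S$ and $A$ count states and actions, $H$ is the horizon, $\epsilon$ is the accuracy, and $\delta$ is the failure probability. They left open the lower bounds for distances based on value functions. We strengthen their theorem by showing that it already holds when rewards are compared only through their optimal Q-functions, with tolerance $H\epsilon$. At tolerance $\epsilon$, this gives a lower bound of order $\frac{H^5SA}{\epsilon^2}(S+\log\frac1\delta)$, a factor $H^2$ above what earlier results imply. We then determine both complexities up to universal constants. The $L_\infty$ rate is $\frac{H^3SA}{\epsilon^2}(S+\log\frac{AH}\delta)$. The Q-function rate is $H^2$ times larger when $A\le(H/\epsilon)^S$, and we identify it for larger $A$ as well. We obtain the corresponding rates for time-homogeneous models. Finally, we show that their policy-based distance requires no samples, and that their proposed distance for the forward model has infinite minimax complexity.

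## 1 Introduction

*Inverse reinforcement learning* (IRL, Ng & Russell, 2000) asks which reward function an expert is optimizing. Behavior alone does not single out an answer. One way to deal with this ambiguity is to estimate the whole *feasible reward set*, which contains every bounded reward under which the expert is optimal (Metelli et al., 2021; Lindner et al., 2022).

The reference result on the cost of this task is due to Metelli et al. (2023). For the Hausdorff distance induced by the $L_\infty$-norm on rewards, they gave a lower bound and matched it up to logarithmic factors. Since recovered rewards are typically used for planning, they also considered two distances based on value functions. For these, they derived upper bounds by a reduction that multiplies the sample size by $H^2$, and they left the lower bounds open.

One might expect this reduction to be wasteful, because in forward RL a variance argument saves a factor $H$ over such worst-case error propagation (Azar et al., 2013). We show that, for optimal Q-functions, no power of $H$ can be saved.

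**Contributions.** We work with finite-horizon problems and a generative model. The table summarizes the time-inhomogeneous case with $A\le(H/\epsilon)^S$.

| Rewards compared through | Earlier lower bound | Minimax rate (this paper) |
|---|---|---|
| $L_\infty$-norm | $\frac{H^3SA}{\epsilon^2}(S+\log\frac1\delta)$ | $\frac{H^3SA}{\epsilon^2}(S+\log\frac{AH}\delta)$ |
| optimal Q-functions | open; the bound above transfers | $\frac{H^5SA}{\epsilon^2}(S+\log\frac{AH}\delta)$ |
| values of optimal policies | open | $0$ |

- We prove the lower bound for the Q-function distance, from which the main theorem of Metelli et al. (2023) follows for small $\epsilon$. We also add the missing logarithmic term to the $L_\infty$ lower bound (Section 4).
- We match both bounds up to universal constants, for every number of actions (Section 5).
- We answer negatively a question of Metelli et al. (2023) about learning from trajectories (Section 4.3).

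All results are proved in Appendix A, with technical lemmas in Appendix B.

## 2 Preliminaries

This section fixes the notation, which mostly follows Metelli et al. (2023).

**Mathematical Background.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. For a premetric $d$, let $d(y,\mathcal Y')=\inf_{y'\in\mathcal Y'}d(y,y')$ and
$$\mathcal H_d(\mathcal Y,\mathcal Y')=\max\Big\{\sup_{y\in\mathcal Y}\inf_{y'\in\mathcal Y'}d(y,y'),\ \sup_{y'\in\mathcal Y'}\inf_{y\in\mathcal Y}d(y,y')\Big\}.$$

**Markov Decision Processes without Reward.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The transition model is $p=(p_h(\cdot|s,a))_{s,a,h}$, with $h\in[H]$. It is *time-homogeneous* if it does not depend on $h$. To treat both classes together, we set
$$K=H\ \text{(time-inhomogeneous)},\qquad K=1\ \text{(time-homogeneous)}.$$
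A model thus consists of $SAK$ distributions, which we call its *rows*. We write $p_hV(s,a)=\sum_{s'}p_h(s'|s,a)V(s')$.

**Value Functions and Optimality.** For a real-valued reward $r=(r_h(s,a))$, set $V^*_{H+1}=0$ and
$$Q^*_h(s,a;r)=r_h(s,a)+p_hV^*_{h+1}(s,a;r),\qquad V_h^*(s;r)=\max_aQ^*_h(s,a;r).$$

**Inverse Reinforcement Learning.** Let $E_h(s)$ be the support of the expert's policy $\pi^E_h(\cdot|s)$, which may be stochastic. The feasible reward set is
$$\mathcal R_p=\big\{r\in[-1,1]^{\mathcal S\times\mathcal A\times[H]}:\ Q^*_h(s,a;r)=V^*_h(s;r)\ \text{ for all } s,\ h,\ a\in E_h(s)\big\}.$$
By backward induction, this condition is equivalent to $\pi^E$ having non-positive advantage everywhere.

## 3 PAC Framework

We first define the learning problem (Section 3.1) and then compare the three distances of interest (Section 3.2).

### 3.1 PAC Requirement

An algorithm adaptively queries triples $(s,a,h)$, possibly at random, and receives independent draws from $p_h(\cdot|s,a)$. It stops after $\tau$ queries and returns a non-empty set $\widehat{\mathcal R}$ of rewards. As in the main theorems of Metelli et al. (2023), $\pi^E$ is known. They require $\widehat{\mathcal R}$ to be the feasible set of the empirical model. We allow any output, so our lower bounds also cover their algorithms.

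**Definition 3.1.** An algorithm is $(\epsilon,\delta)$-PAC for $d$ if $\mathbb P(\mathcal H_d(\mathcal R_p,\widehat{\mathcal R})\le\epsilon)\ge1-\delta$ for every model in the class and every expert. The *minimax sample complexity* is the infimum of $\sup_{p,\pi^E}\mathbb E[\tau]$ over such algorithms.

### 3.2 Different Choices of $d$

The following distances are denoted $d^{\mathrm G}$, $d^{\mathrm G}_{Q^*}$ and $d^{\mathrm G}_{V^*}$ by Metelli et al. (2023):
$$d_\infty(r,\hat r)=\|r-\hat r\|_\infty,\qquad d_Q(r,\hat r)=\|Q^*(\cdot;r)-Q^*(\cdot;\hat r)\|_\infty,$$
$$d_V(r,\hat r)=\sup_{\hat\pi\text{ optimal for }\hat r}\|V^*(\cdot;r)-V^{\hat\pi}(\cdot;r)\|_\infty .$$
Here $V^{\hat\pi}$ is the value of $\hat\pi$, optimality is required at every state and stage, and all values are computed in the true model. We denote the three minimax complexities by $N_\infty,N_Q,N_V$.

**Proposition 3.2.** *We have $N_\infty(2\epsilon,\delta)\le N_Q(\epsilon,\delta)\le N_\infty(\epsilon/H,\delta)$ and $N_V(\epsilon,\delta)=0$.*

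The second inequality is from Metelli et al. (2023, Section 4.3). The proposition settles $d_V$ and leaves a window of width $H^2$ for $N_Q$. Our rates are expressed through
$$\Lambda_\infty=S+\log\frac{AK}{\delta},\qquad \Lambda_Q=S+\log\frac1\delta+\min\Big\{\log(AK),\ S\log\frac H\epsilon\Big\}.$$

## 4 Lower Bounds

We state the lower bounds (Section 4.1), describe the constructions (Section 4.2), and apply the same idea to the forward model (Section 4.3).

### 4.1 Main Result

**Theorem 4.1 (Lower Bounds).** *Let $S\ge5$, $A\ge2$, $H\ge2$ and $\delta\le1/32$.*

*(i) If $\epsilon\le1/32$, then*
$$N_\infty(\epsilon,\delta)\gtrsim\frac{KH^2SA}{\epsilon^2}\,\Lambda_\infty .$$

*(ii) If $\epsilon\le\max\{1/64,\ H/2048\}$, then*
$$N_Q(\epsilon,\delta)\gtrsim\frac{KH^4SA}{\epsilon^2}\,\Lambda_Q .$$

Part (ii) allows tolerances proportional to $H$. Hence, for $\epsilon\le1/2048$,
$$N_\infty(\epsilon,\delta)\ \ge\ N_Q(H\epsilon,\delta)\ \gtrsim\ \frac{KH^2SA}{\epsilon^2}\Big(S+\log\frac1\delta\Big).$$
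The right-hand side is the bound of Metelli et al. (2023), which therefore holds under a weaker accuracy requirement. Part (i) exceeds that bound by an unbounded factor when $\log(AK)$ dominates $S+\log(1/\delta)$. The restriction on $\epsilon$ in (i) is also implicit in their proof, which needs a reward value of at most $1-64\epsilon$ to lie in $[-1,1]$.

### 4.2 Sketch of the Proof

**Where the factor $H^2$ comes from.** Consider a state that leads to two absorbing states with values $\pm D$. The expert's action reaches them with equal probability, and another action reaches them with probabilities $(1\pm w)/2$. Immediate rewards differ by at most $2$, so the expert can be optimal only if $wD\le2$.

For $w$ of order $1/H$, the feasible set therefore caps $D$ at $2/w$, which is of order $H$. This cap has derivative of order $H^2$ in $w$. Locating it within $\epsilon$ requires estimating $w$ within $\epsilon/H^2$, which costs $H^4/\epsilon^2$ samples.

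**Many facets.** With $\Theta(S)$ absorbing states, the attainable value vectors form a polytope, and each row of the model contributes one linear constraint. We must ensure that the constraints do not hide each other. If the number of rows is at most exponential in $S$, each row receives its own facet, whose tilt encodes $\Theta(S)$ bits. In general, we let groups of rows share a facet, which any single row of the group may push inward.

**From one facet to all.** An accurate output must get all facets right simultaneously. Under a product prior, the posterior remains a product even with adaptive sampling. The posterior error probabilities of the $G$ groups must therefore sum to $O(\delta)$, which yields $\log(G/\delta)$ in place of $\log(1/\delta)$.

### 4.3 Forward Model

For learners that collect trajectories from a fixed initial state, Metelli et al. (2023) propose to weight reward errors by visitation probabilities. They ask whether this setting retains the regularity of the generative one. We take the stage-averaged version of their distance,
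$$d^{\mathrm F}(r,\hat r)=\frac1H\sup_\pi\sum_{h=1}^H\mathbb E_{p,\pi}\,|r_h(s_h,a_h)-\hat r_h(s_h,a_h)|.$$
Taking the maximum or the sum over stages only makes it larger.

**Proposition 4.2.** *Let $H\ge6$, $\epsilon<1/8$ and $\delta<1/2$. Every algorithm that is $(\epsilon,\delta)$-PAC for $d^{\mathrm F}$ from trajectories has an unbounded worst-case expected number of episodes. This holds already for time-homogeneous models with four states, all reachable, and two actions.*

The reason is that a rarely visited state can cap the values of frequently visited ones.

## 5 Algorithm

We now match Theorem 4.1. The guarantees are in Section 5.1 and the idea of the analysis is in Section 5.2.

### 5.1 Main Result

For $d_\infty$, we run the uniform sampling strategy of Metelli et al. (2023) with a fixed budget. We draw $\lceil 8H^2\epsilon^{-2}\log(2^SSAK/\delta)\rceil$ samples from each row and return $\mathcal R_{\hat p}$, where $\hat p$ is the empirical model.

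For $d_Q$, define for $V\in\mathbb R^{\mathcal S}$
$$U_{h,s}(V)=\max_{a\in\mathcal A}p_hV(s,a),\qquad W_{h,s}(V)=\min_{a\in E_h(s)}p_hV(s,a),$$
and fix a *reference action* $e_h(s)\in E_h(s)$ for each $(s,h)$.

> **Algorithm 1.** Set $\eta=\epsilon/(6H)$ and $M=(H+1)\lceil2H/\eta\rceil^S$. If $A\le M$, run uniform sampling with accuracy $\epsilon/H$. Otherwise:
>
> 1. Using Lemma B.3, compute $\widehat U_{h,s}$ and $\widehat W_{h,s}$, accurate to $\eta$ on $[-H,H]^{\mathcal S}$.
> 2. Compute an empirical model $\hat p$ with $L_1$-error at most $\eta/H$ at reference actions and $\eta$ elsewhere. Set $\xi_h(s,a)=\eta$ at reference actions and $\xi_h(s,a)=H\eta$ elsewhere.
> 3. Let $\widehat{\mathcal V}$ contain the sequences $V_1,\dots,V_H\in[-H,H]^{\mathcal S}$, $V_{H+1}=0$, such that for all $s,h$,
> $$\widehat U_{h,s}(V_{h+1})-1+\eta\ \le\ V_h(s)\ \le\ \widehat W_{h,s}(V_{h+1})+1-\eta.$$
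> 4. Return all rewards
> $$\hat r^{V,c}_h(s,a)=\max\big\{-1,\ \min\{c_h(s,a),\ V_h(s)-\hat p_hV_{h+1}(s,a)-\xi_h(s,a)\}\big\},$$
> where $V\in\widehat{\mathcal V}$, $c\in[-1,1]^{\mathcal S\times\mathcal A\times[H]}$, and $c_h(s,a)=1$ for $a\in E_h(s)$. If $\widehat{\mathcal V}$ is empty, return $\{0\}$.

**Theorem 5.1 (Upper Bounds).** *Let $S,A,H\ge2$, $\epsilon\le1$ and $\delta\le1/2$.*

*(i) Uniform sampling is $(\epsilon,\delta)$-PAC for $d_\infty$, with $\tau\lesssim KH^2SA\,\Lambda_\infty/\epsilon^2$.*

*(ii) Algorithm 1 is $(\epsilon,\delta)$-PAC for $d_Q$, with $\tau\lesssim KH^4SA\,(\Lambda_Q+H^{-2}\log A)/\epsilon^2$.*

**Corollary 5.2 (Minimax Rates).** *For all $S\ge5$, $A\ge2$, $H\ge2$, $\epsilon\le1/64$ and $\delta\le1/32$,*
$$N_\infty\asymp\frac{KH^2SA}{\epsilon^2}\Big(S+\log\frac{AK}\delta\Big),$$
$$N_Q\asymp\frac{KH^4SA}{\epsilon^2}\Big(S+\log\frac1\delta+\min\Big\{\log(AK),\,S\log\frac H\epsilon\Big\}+\frac{\log A}{H^2}\Big).$$
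*In particular, $N_Q\asymp H^2N_\infty$ whenever $A\le(H/\epsilon)^S$, and uniform sampling attains this rate.*

### 5.2 Sketch of the Proof

Part (i) is a routine refinement of the analysis of Metelli et al. (2023). A fixed budget avoids time-uniform concentration and the logarithmic factor it brings.

For part (ii), the value functions of feasible rewards depend on the model only through $U$ and $W$. Estimating a maximum over actions is cheaper than estimating every action, so these two maps can be learned without paying $\log A$. To realize a given value function, one accurately known action per state and stage is enough. The rewards of the other actions are biased downward, so that their errors do not accumulate along the horizon.

## 6 Related Works

We review the work on feasible reward sets and then the sources of our tools.

**Sample Complexity for Estimating the Feasible Reward Set.** Metelli et al. (2021) and Lindner et al. (2022) give upper bounds for value-based criteria with a fixed reference pair of rewards. Zhao et al. (2024) estimate a parametrization of the feasible set, using pessimistic rewards similar to those in Step 4 of Algorithm 1. Lazzati et al. (2024a) study offline data and prove non-learnability under partial coverage. Proposition 4.2 differs in allowing active exploration with every state reachable. Kim et al. (2026) study feasible sets when no demonstrator is optimal.

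**Sample Complexity Lower Bounds in IRL.** The closest work is Metelli et al. (2023). We take from it the problem, the distances, the rescaling argument in Theorem 5.1(i), and the use of nearly uniform transitions into absorbing states, which goes back to Jin et al. (2020). Poiani et al. (2024) extend its $L_\infty$ lower bound to discounted problems and sub-optimal experts. Komanduru & Honorio (2021) treat the identification of a single reward. Lazzati et al. (2024b) obtain nearly tight bounds for a different task, classifying rewards by their compatibility with the expert. To our knowledge, no lower bound specific to $d_Q$ was available.

**Tools from Pure Exploration.** That $G$ simultaneous tests cost $\log(G/\delta)$ each is a known phenomenon (Chen et al., 2017; Simchowitz et al., 2017; Ren et al., 2019). Lemma B.2 proves the two versions we need. Lemma B.3 combines median elimination (Even-Dar et al., 2006) with a shortlisting round in the spirit of Hassidim et al. (2020).

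## 7 Conclusions and Open Questions

We determined, up to universal constants, the sample complexity of estimating the feasible reward set under the three distances of Metelli et al. (2023). The Q-function distance costs $H^5$ because the bound on the rewards imposes constraints on values that are very sensitive to the model. Several questions remain.

**Forward Model.** Proposition 4.2 concerns optimality at every state. It does not address feasible sets defined by optimality from the initial distribution only (Lazzati et al., 2024a).

**Remaining Regimes.** Corollary 5.2 does not cover $S\le4$ or $\epsilon>1/64$. Our lower bounds also apply to an unknown expert, but we have not determined the exact extra cost of learning a stochastic one.

**Problem-Dependent Analysis.** Our results are worst-case. Can the geometry of the polytope of attainable values describe the complexity of an individual instance?

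## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 3.2.** The Bellman equation gives $d_Q\le Hd_\infty$. Rearranged as $r_h=Q^*_h-p_hV^*_{h+1}$, it also gives $d_\infty\le2d_Q$. Both inequalities pass to the Hausdorff distances, which proves the first claim.

For the second, let $\bar r_h(s,a)=-\mathbf 1\{a\notin E_h(s)\}$. In every model, the optimal policies for $\bar r$ are those supported on the sets $E_h(s)$. These policies are optimal for every $r\in\mathcal R_p$, so $d_V(r,\bar r)=0$. Moreover, $0\in\mathcal R_p$ and $d_V(0,\hat r)=0$ for every $\hat r$. Thus $\mathcal H_{d_V}(\mathcal R_p,\widehat{\mathcal R})=0$ whenever $\bar r\in\widehat{\mathcal R}$. This holds for $\widehat{\mathcal R}=\mathcal R_{\hat p}$ with any model $\hat p$, so no samples are needed. ∎

### A.2 Proofs of Section 4

We use the following *membership test*. Let $d_0\le d$ be a pseudometric that is the same for all instances under consideration. Say that the output *accepts* $r$ if $d_0(r,\widehat{\mathcal R})\le\epsilon$. Acceptance can be decided from the output alone. On the event $\mathcal H_d(\mathcal R_p,\widehat{\mathcal R})\le\epsilon$, the triangle inequality gives
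$$r\in\mathcal R_p\ \Rightarrow\ r\text{ is accepted},\qquad d_0(r,\mathcal R_p)>2\epsilon\ \Rightarrow\ r\text{ is rejected}.\tag{1}$$

**Proof of Theorem 4.1.**

**Step 1: Instances Construction.** Let $k=\lceil S/8\rceil$, $T=\lfloor H/2\rfloor$ and $L=H-T\ge H/2$. There are $4k$ absorbing states $(j,\pm)$, with $j\in[2k]$. The remaining $S-4k$ states are *sources*. For $S\ge5$, their number is at least $\max\{1,S/9\}$. The expert always plays $a_0$.

For $w\in[-\frac12,\frac12]^{2k}$, let $P_w$ be the distribution
$$P_w(j,\pm)=\frac{1\pm w_j}{4k}.$$
A *cell* is a triple $i=(s,a,h)$ with $s$ a source and $a\ne a_0$. We require $h\le T$ in the time-inhomogeneous case and $h=1$ in the time-homogeneous case. The number $I$ of cells satisfies $I\ge SAK/54$ and $I\ge AK/6$. Since $AK/\delta\ge36$,
$$\log(I/\delta)\ge\tfrac12\log(AK/\delta).\tag{2}$$

An instance assigns a vector $w_i$ to each cell, whose row is then $P_{w_i}$. In the time-homogeneous case, this row is used at all stages, and every query to it counts as a query to $i$. All other rows at sources, including those of $a_0$, equal $P_0$.

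Bounding the KL-divergence by the $\chi^2$-divergence gives
$$D_{\mathrm{KL}}(P_w,P_{w'})\le\frac1{2k}\sum_j\frac{(w_j-w'_j)^2}{1-(w'_j)^2}\le2\|w-w'\|_\infty^2.\tag{3}$$

**Step 2: Feasible Set Computation.** On $\mathbb R^{2k}$, use the normalized product $\langle x,y\rangle=\frac1{2k}\sum_jx_jy_j$. Define $D_h(r)\in\mathbb R^{2k}$ by
$$D_h(r)_j=\tfrac12\big(V^*_{h+1}((j,+);r)-V^*_{h+1}((j,-);r)\big).$$
These states are absorbing, so $D_h(r)$ does not depend on the instance. Neither does the pseudometric
$$d_D(r,r')=\max_h\|D_h(r)-D_h(r')\|_\infty,$$
which satisfies $d_D\le d_Q\le Hd_\infty$.

If the row of a source triple $(s,a,h)$ is $P_w$, then $a_0$ is at least as good as $a$ exactly when
$$r_h(s,a)-r_h(s,a_0)+\langle w,D_h(r)\rangle\le0.\tag{4}$$
Every feasible reward satisfies (4). Conversely, a reward in $[-1,1]$ is feasible if it satisfies (4) at all source triples and does not depend on the action at absorbing states.

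For $x\in[-1,1]^{2k}$, define the *test reward* $r^x$ as follows:

- at $(j,\pm)$, it equals $\pm x_j\mathbf 1\{h>T\}$ for every action;
- at sources, it equals $1$ for $a_0$ and $-1$ for the other actions.

Then $D_h(r^x)=\min\{L,H-h\}\,x$. In particular, $D_h(r^x)=Lx$ at the stage of every cell.

**Step 3: Lower Bound for $d_\infty$.** By Lemma B.1, there is a set $\mathcal C\subseteq\{\pm1\}^{2k}$ with $|\mathcal C|\ge2^{k/4}$ and $\langle v,v'\rangle\le1/2$ for distinct $v,v'\in\mathcal C$. Take $w_i=16\epsilon v_i/L$, with unknown $v_i\in\mathcal C$. This is admissible because $16\epsilon\le1/2$.

For a cell $i$ and $v\in\mathcal C$, let $r^{i,v}$ be $r^v$ with its single entry at $i$ changed to $1-8\epsilon$. At $i$, the left side of (4) equals $-8\epsilon+16\epsilon\langle v_i,v\rangle$. At every other source triple with $a\ne a_0$, it is at most $-2+16\epsilon<0$. Hence $r^{i,v}\in\mathcal R_p$ if $v\ne v_i$.

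Now let $v=v_i$, take any $r\in\mathcal R_p$, and put $t=d_\infty(r,r^{i,v})$. Applying (4) to $r$ at $i$ gives
$$0\ \ge\ 8\epsilon-2t-\frac{16\epsilon}{L}\,Ht\ \ge\ 8\epsilon-3t.$$
Thus $d_\infty(r^{i,v_i},\mathcal R_p)\ge8\epsilon/3>2\epsilon$.

By (1) with $d_0=d_\infty$, a PAC algorithm identifies all the $v_i$ simultaneously with probability at least $1-\delta$. By (3), we may apply Lemma B.2(a) with $\kappa=2^{13}\epsilon^2/H^2$. On some instance,
$$\mathbb E[\tau]\ge\frac{I}{10\kappa}\log\frac{|\mathcal C|\,I}{\delta}.$$
Together with (2) and $\log|\mathcal C|\gtrsim S$, this proves (i).

**Step 4: A Membership Test for $d_Q$.** If $H<32$, then $\epsilon\le1/64$. In this case, (ii) follows from (i), Proposition 3.2 and $\Lambda_Q\le\Lambda_\infty$, since $H^2$ is bounded by a constant.

Assume from now on that $H\ge32$, so that $\theta:=32\epsilon/H\le1/64$. We take $w_i=8z_i/L$ with $z_i\in[-1,1]^{2k}$, which is admissible because $L\ge16$. Put
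$$f(x)=\max_i\langle z_i,x\rangle.$$

If $f(x)\le1/4$, the inner product in (4) is at most $2$ for $r^x$ at every stage. Hence $r^x\in\mathcal R_p$.

If $f(x)\ge(1+\theta)/4$, let $i=(s,a,h)$ attain the maximum. For any $r\in\mathcal R_p$, inequality (4) and $|r|\le1$ give
$$2\ \ge\ \langle w_i,D_h(r)\rangle\ \ge\ 8\langle z_i,x\rangle-\frac8L\,d_D(r,r^x).$$
Thus $d_D(r,r^x)\ge L\theta/4\ge4\epsilon$.

By (1) with $d_0=d_D$, on the event $\mathcal H_{d_Q}(\mathcal R_p,\widehat{\mathcal R})\le\epsilon$ we have, for all $x\in[-1,1]^{2k}$,
$$f(x)\le\tfrac14\ \Rightarrow\ r^x\text{ is accepted},\qquad f(x)\ge\tfrac{1+\theta}4\ \Rightarrow\ r^x\text{ is rejected}.\tag{5}$$

In both families below, the candidate values of each $z_i$ differ by at most $2\theta$ in sup-norm. By (3), the corresponding KL-divergences are at most
$$2(16\theta/L)^2\le\kappa':=2^{21}\epsilon^2/H^4.$$

**Step 5: Shifted Facets.** Let $q=\lfloor\sqrt{2/\theta}\rfloor\ge11$. Then $2/q^2\ge\theta$ and $H/\epsilon<16(q+1)^2\le q^4$. Set
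$$G=\min\{I,\lceil q^{k/8}\rceil\},\qquad B=\lfloor I/G\rfloor,$$
so that $GB\ge I/2$.

By Lemma B.1, there are words $y_1,\dots,y_G\in\mathbb Z_q^k$ at pairwise Hamming distance at least $k/4$. Let $u_g\in[-1,1]^{2k}$ list the numbers $\cos(2\pi y_{g,j}/q)$ and $\sin(2\pi y_{g,j}/q)$ for $j\in[k]$. Since $1-\cos(2\pi/q)\ge8/q^2$,
$$\langle u_g,u_g\rangle=\frac12,\qquad\langle u_g,u_{g'}\rangle\le\frac12\Big(1-\frac2{q^2}\Big)\le\frac{1-\theta}2\quad(g\ne g').$$

Form $G$ disjoint groups of $B$ cells, and set $z_i=0$ on the remaining cells. In group $g$, every cell has $z_i=(1-\theta)u_g$, except possibly one *special* cell with $z_i=u_g$.

Consider $x_g=u_g/(2(1-\theta))\in[-1,1]^{2k}$.

- Cells outside group $g$ have $\langle z_i,x_g\rangle\le1/4$.
- Ordinary cells of group $g$ have $\langle z_i,x_g\rangle=1/4$.
- A special cell of group $g$ has $\langle z_i,x_g\rangle=\frac1{4(1-\theta)}\ge\frac{1+\theta}4$.

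By (5), a PAC algorithm determines which groups contain a special cell, with probability at least $1-\delta$. Lemma B.2(b) gives
$$N_Q\ge\frac{I}{600\,\kappa'}\log\frac G\delta.\tag{6}$$
We have $\log G\ge\min\{\log I,\frac S{256}\log\frac H\epsilon\}$. In view of (2), inequality (6) provides every term of $\Lambda_Q$ except $S$. If $I>2^{k/8}$, then $\log G\ge\frac k8\log2\gtrsim S$, and (ii) is proved.

**Step 6: Tilted Facets.** It remains to obtain the term $S$ when $I\le2^{k/8}$. By Lemma B.1, there is a set $\mathcal C'\subseteq\{\pm1\}^k$ with $|\mathcal C'|\ge2^{k/8}$ whose distinct elements have ordinary dot product at most $k/2$.

Assign distinct known words $u_i\in\mathcal C'$ to the cells. Put $z_i=(u_i,\theta v_i)$, with unknown $v_i\in\mathcal C'$. For $v\in\mathcal C'$, let $x_{i,v}=(\frac{1-\theta}2u_i,\ v)$. Then
$$\langle z_i,x_{i,v}\rangle=\frac{1-\theta}4+\theta\,\frac{v_i\cdot v}{2k},\qquad\langle z_{i'},x_{i,v}\rangle\le\frac{1-\theta}8+\frac\theta2\le\frac14\quad(i'\ne i).$$
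Thus $f(x_{i,v})=(1+\theta)/4$ if $v=v_i$, and $f(x_{i,v})\le1/4$ otherwise.

By (5), a PAC algorithm identifies all the $v_i$ with probability at least $1-\delta$. Lemma B.2(a) gives
$$N_Q\ge\frac{I}{10\kappa'}\log|\mathcal C'|\gtrsim \frac{IS}{\kappa'}.$$
Averaging this bound with (6) proves (ii). ∎

**Proof of Proposition 4.2.** The states are $s_0,s_*,s_+,s_-$, and the expert always plays $a_0$. From the initial state $s_0$, both actions lead to $s_*$ with probability $\lambda\in(0,1/2]$, and to each of the absorbing states $s_\pm$ with probability $(1-\lambda)/2$. From $s_*$, action $a_0$ leads to $s_-$. The other action leads to $s_-$ in model $p^0$ and to $s_+$ in model $p^1$.

In both models, each of $s_\pm$ has probability at least $1/4$ at every stage $h\ge2$. Therefore
$$d^{\mathrm F}(r,r')\ \ge\ d_0(r,r'):=\frac1{4H}\sum_{h=3}^H\ \sum_{s\in\{s_+,s_-\}}|r_h(s,a_0)-r'_h(s,a_0)|.$$

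Let $r^0$ equal $\pm1$ at $s_\pm$ and $0$ elsewhere. It is feasible for $p^0$, where the actions are interchangeable. For $r\in\mathcal R_{p^1}$, optimality of $a_0$ at $s_*$ at stage $2$ forces
$$\sum_{h=3}^H\big(r_h(s_+,a_0)-r_h(s_-,a_0)\big)\le2.$$
Hence $d_0(r^0,\mathcal R_{p^1})\ge\frac{H-3}{2H}\ge\frac14>2\epsilon$.

By (1), the output distinguishes $p^0$ from $p^1$ with error at most $\delta$ under each model. The two executions can be coupled to agree until $s_*$ is first visited. So
$$1-2\delta\ \le\ \mathbb P_{p^0}(s_*\text{ is visited})\ \le\ \lambda\,\mathbb E_{p^0}[\text{number of episodes}].$$
Letting $\lambda\to0$ concludes the proof. ∎

### A.3 Proofs of Section 5

Hoeffding's inequality and a union bound over the subsets of $\mathcal S$ give the standard estimate
$$\mathbb P(\|\hat\nu-\nu\|_1>t)\le2^Se^{-nt^2/2},\tag{7}$$
where $\hat\nu$ is the empirical distribution of $n$ samples from $\nu$.

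**Proof of Theorem 5.1(i).** By (7), with probability at least $1-\delta$, every row has $L_1$-error at most $\epsilon/(2H)$. We then use the rescaling argument of Metelli et al. (2023).

For $r\in\mathcal R_p$, set $\tilde r_h=r_h+(p_h-\hat p_h)V^*_{h+1}(\cdot;r)$. By backward induction, $\tilde r$ has the same optimal Q-function under $\hat p$ as $r$ has under $p$. Also, $\|\tilde r-r\|_\infty\le\epsilon/2$. Hence $\tilde r/(1+\epsilon/2)$ belongs to $\mathcal R_{\hat p}$ and lies within $\epsilon$ of $r$. Exchanging $p$ and $\hat p$ gives the other direction. The sample bound is immediate. ∎

**Proof of Theorem 5.1(ii).** We have $\log M\lesssim S\log(H/\epsilon)$ and $S,H\le M$. If $A\le M$, then $\Lambda_\infty\lesssim\Lambda_Q$, and the claim follows from (i) and $d_Q\le Hd_\infty$. Assume $A>M$. Then $\log M\le\log(AK)$ as well, so
$$\log(M/\delta)\lesssim\Lambda_Q.\tag{8}$$

**Step 1: Sample Count.** Take a grid of $\lceil2H/\eta\rceil^S$ points in $[-H,H]^{\mathcal S}$ that covers this cube within $\eta/2$ in sup-norm. Split the model into $SK$ blocks of $A$ rows, one block per state (and per stage, if time-inhomogeneous).

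Within a block, evaluating all the relevant $U_{h,s}$ and $W_{h,s}$ on the grid amounts to at most $M$ maximization problems as in Lemma B.3, with functions $(H\pm V)/(2H)$. Apply that lemma with $\Delta=\eta/(4H)$ and $\delta'=\delta/(3SK)$. The resulting estimates are accurate to $\eta/2$ on the grid. Both $U_{h,s}$ and $W_{h,s}$ are $1$-Lipschitz, so using the nearest grid point gives accuracy $\eta$ on the whole cube. By (8), the cost is $\lesssim KH^4SA\Lambda_Q/\epsilon^2$.

Next, apply (7) twice, with total failure probability $\delta/3$ each time.

- Accuracy $\eta$ on all rows costs $\lesssim KH^2SA\Lambda_\infty/\epsilon^2$, and $\Lambda_\infty\le\Lambda_Q+\log A$.
- Accuracy $\eta/H$ on the $SH$ reference triples costs $\lesssim SH^5(S+\log(H/\delta))/\epsilon^2$. This is within the claimed bound by $H\le M<A$ and (8).

With probability at least $1-\delta$, all these estimates hold. In particular, $|(\hat p_h-p_h)V(s,a)|\le\xi_h(s,a)$ whenever $\|V\|_\infty\le H$. We work on this event.

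**Step 2: Every Returned Reward is Close to a Feasible One.** Fix $V\in\widehat{\mathcal V}$ and an admissible $c$. Put $g_h(s,a)=V_h(s)-p_hV_{h+1}(s,a)$. By the definition of $\widehat{\mathcal V}$, we have $g\ge-1$ everywhere and $g\le1$ on the expert's actions.

Thus $r^{V,c}:=\min\{c,g\}$ takes values in $[-1,1]$, is at most $g$, and equals $g$ on the expert's actions. By backward induction, $V^*(\cdot;r^{V,c})=V$ and $r^{V,c}\in\mathcal R_p$. Moreover,
$$r^{V,c}-2\xi\ \le\ \hat r^{V,c}\ \le\ r^{V,c}.$$

The upper inequality gives $V^*(\cdot;\hat r^{V,c})\le V$. The policy that plays the reference actions has value $V$ under $r^{V,c}$, and it loses at most $2\eta$ per stage under $\hat r^{V,c}$. So $V^*(\cdot;\hat r^{V,c})\ge V-2H\eta$. Since $\xi\le H\eta$, the Bellman equation yields
$$d_Q(r^{V,c},\hat r^{V,c})\le4H\eta.$$

**Step 3: Every Feasible Reward is Close to a Returned One.** Let $r\in\mathcal R_p$, $r'=(1-2\eta)r$ and $V=V^*(\cdot;r')$. Then $r'\in\mathcal R_p$ and $d_Q(r,r')\le2H\eta$. Since $|r'|\le1-2\eta$,
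$$U_{h,s}(V_{h+1})-1+2\eta\ \le\ V_h(s)\ \le\ W_{h,s}(V_{h+1})+1-2\eta.$$
Hence $V\in\widehat{\mathcal V}$. Choosing $c=r'$ outside the expert's actions gives $r^{V,c}=r'$. By Step 2, $d_Q(r,\hat r^{V,c})\le6H\eta=\epsilon$. ∎

**Proof of Corollary 5.2.** Combine Theorems 4.1 and 5.1. The term $H^{-2}\log A$ in the lower bound on $N_Q$ comes from $N_Q(\epsilon,\delta)\ge N_\infty(2\epsilon,\delta)$. If $A\le(H/\epsilon)^S$, then $\log(AK)\le2S\log(H/\epsilon)$, so $\Lambda_Q\asymp\Lambda_\infty$. ∎

## Appendix B. Technical Lemmas

**Lemma B.1 (Gilbert–Varshamov).** *For integers $q\ge2$ and $m\ge1$, there is a subset of $\mathbb Z_q^m$ with at least $q^{m/8}$ elements (hence at least two) and pairwise Hamming distances at least $m/4$.*

*Proof.* Take a maximal set with this separation. The open balls of radius $m/4$ around its elements cover $\mathbb Z_q^m$. By Hoeffding's inequality and $q-1\le(q/2)^2$, each ball has size at most
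$$(q-1)^{m/4}\sum_{l\le m/4}\binom ml\le(q/2)^{m/2}\,2^me^{-m/8}.$$
The set therefore has at least $(q/2)^{m/2}e^{m/8}\ge q^{m/8}$ elements. ∎

**Lemma B.2 (Simultaneous Identification).** *An algorithm adaptively samples from finitely many cells. Apart from cells with known laws, the cells form $G$ disjoint groups. The laws in group $g$ are determined by a parameter $\vartheta_g$, and the parameters vary freely. The candidate laws of each cell have a common finite support and pairwise KL-divergences at most $\kappa$. Let $\delta\le1/32$.*

*(a) Suppose that each group is a single cell and $\vartheta_g\in[m]$, with $m\ge2$. If, for every $\vartheta$, the algorithm outputs $\vartheta$ with probability at least $1-\delta$, then*
$$\max_\vartheta\mathbb E_\vartheta[\tau]\ge\frac{G}{10\kappa}\log\frac{mG}\delta.$$

*(b) Suppose that each group has $B$ cells and $\vartheta_g\in\{0,\dots,B\}$. Suppose also that changing $\vartheta_g$ from $0$ to $j$ changes only the law of the $j$-th cell of the group. If, for every $\vartheta$, the algorithm outputs $(\mathbf 1\{\vartheta_g\ne0\})_{g\in[G]}$ with probability at least $1-\delta$, then*
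$$\max_\vartheta\mathbb E_\vartheta[\tau]\ge\frac{GB}{300\kappa}\log\frac G\delta.$$

*Proof.* We may assume that $\mathbb E_\vartheta[\tau]<\infty$ for all $\vartheta$. Draw the $\vartheta_g$ independently. In (a), they are uniform. In (b), each is $0$ with probability $1/2$ and otherwise uniform on $[B]$. Let $Z_g$ be the quantity to be output for group $g$, and let $\hat Z_g$ be the algorithm's guess.

Let $\mathcal F$ be the final transcript, including the internal randomness. Let $\ell_g(t)$ be the product of the probabilities, under $\vartheta_g=t$, of the answers received from group $g$. Let $n_i$ and $\tau_g$ count the queries to cell $i$ and to group $g$.

The likelihood of the transcript is $\prod_g\ell_g(\vartheta_g)$ times a factor that does not depend on $\vartheta$. The posterior is therefore a product $\bigotimes_g\mu_g$. The log-likelihood increments are bounded, so Wald's identity gives
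$$\mathbb E_\vartheta\Big[\log\frac{\ell_g(\vartheta_g)}{\ell_g(t)}\Big]\le\kappa\sum_i\mathbb E_\vartheta[n_i],\tag{9}$$
where the sum is over the cells of group $g$ whose laws differ under $\vartheta_g$ and $t$.

Put $b_g=\mathbb P(Z_g=\hat Z_g\mid\mathcal F)$ and $o_g=(1-b_g)/b_g$. The product form gives $\mathbb E[\prod_gb_g]\ge1-\delta$. By Markov's inequality, the event $\mathcal E=\{\prod_gb_g\ge1-4\delta\}$ has probability at least $3/4$. On $\mathcal E$,
$$b_g\ge\frac78\ \text{ for all }g,\qquad\sum_go_g\le\prod_g(1+o_g)-1\le\frac{4\delta}{1-4\delta}\le5\delta.\tag{10}$$

*(a)* Let $J_g=\sum_t(\mu_g(t)-\frac1m)\log\mu_g(t)$. This is the sum of the two KL-divergences between $\mu_g$ and the uniform law, so $J_g\ge0$. Since $\mu_g\propto\ell_g$, inequality (9) gives
$$\mathbb E[J_g]=\mathbb E\Big[\frac1m\sum_t\log\frac{\ell_g(\vartheta_g)}{\ell_g(t)}\Big]\le\kappa\,\mathbb E[\tau_g].$$
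Apply data processing to the indicator of $t=\hat Z_g$. On $\mathcal E$, this yields
$$J_g\ge\Big(b_g-\frac1m\Big)\log\frac{m-1}{o_g}\ge\frac38\log\frac{m-1}{o_g}.$$
Summing over $g$ and using Jensen's inequality with (10),
$$\kappa\,\mathbb E[\tau]\ge\frac34\cdot\frac38\,G\log\frac{mG}{10\delta}\ge\frac G{10}\log\frac{mG}\delta.$$
The last step uses $x/10\ge x^{2/5}$ for $x\ge64$.

*(b)* Put $\alpha_g=\mu_g(0)$. By the AM–GM inequality,
$$\log\frac{\alpha_g}{1-\alpha_g}=\log\frac{\ell_g(0)}{\frac1B\sum_{j=1}^B\ell_g(j)}\le\frac1B\sum_{j=1}^B\log\frac{\ell_g(0)}{\ell_g(j)}.$$
Multiply by $\mathbf 1\{\vartheta_g=0\}$, take expectations, and use (9). The $j$-th term involves only the $j$-th cell, so
$$\mathbb E\Big[\alpha_g\log\frac{\alpha_g}{1-\alpha_g}\Big]\le\frac\kappa B\,\mathbb E[\tau_g].$$

Let $F(\alpha)=\alpha\log\frac\alpha{1-\alpha}-\alpha+(1-\alpha)$. It is non-negative, because $a\log(a/b)\ge a-b$ for $a,b>0$. Since $\mathbb E[\alpha_g]=1/2$, the left side above equals $\mathbb E[F(\alpha_g)]$.

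Let $Y$ count the groups with $\hat Z_g=0$. At least half of the true $Z_g$ vanish with probability at least $1/2$. Therefore
$$\mathbb P(\mathcal E\cap\{Y\ge G/2\})\ge\tfrac12-\delta-\tfrac14\ge\tfrac7{32}.$$
On this event, each group with $\hat Z_g=0$ has $\alpha_g=b_g$ and $o_g\le1/7$, so $F(\alpha_g)\ge\frac78\log\frac1{eo_g}$. Jensen's inequality and (10) then give
$$\sum_gF(\alpha_g)\ge\frac78\,Y\log\frac Y{5e\delta}\ge\frac{7G}{16}\log\frac G{10e\delta}.$$
Taking expectations,
$$\frac\kappa B\,\mathbb E[\tau]\ge\frac{49}{512}\,G\log\frac G{10e\delta}\ge\frac G{300}\log\frac G\delta.$$
The last step uses $x/(10e)\ge x^{1/25}$ for $x\ge32$. ∎

The next lemma uses the median elimination theorem (Even-Dar et al., 2006). Given $n$ distributions on $[0,1]$ and $\Delta,\gamma\in(0,1/2]$, median elimination draws $O(n\Delta^{-2}\log(1/\gamma))$ samples. With probability at least $1-\gamma$, it returns a distribution whose mean is within $\Delta$ of the largest.

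**Lemma B.3 (Estimating Many Maxima).** *Let $(\nu_a)_{a\in\mathcal A}$ be unknown distributions on $\mathcal S$. Let $m\le A$ pairs $(E,\phi)$ be given, with $\emptyset\ne E\subseteq\mathcal A$ and $\phi:\mathcal S\to[0,1]$. For $\Delta,\delta'\in(0,1/2]$, a total of $O(A\Delta^{-2}\log(m/\delta'))$ samples suffices to estimate all the numbers $\max_{a\in E}\mathbb E_{\nu_a}[\phi]$ within $\Delta$, with probability at least $1-\delta'$.*

*Proof.* Let $\gamma=\delta'/(4m^2)$ and $n=\lceil8\Delta^{-2}\log(2/\gamma)\rceil$. Draw $n$ samples from every $\nu_a$, shared among all pairs. Then, for each pair $(E,\phi)$:

1. Shortlist the $\min\{|E|,\lceil A/m\rceil\}$ actions of $E$ with the largest empirical means of $\phi$.
2. Run median elimination on the shortlist, with fresh samples and parameters $(\Delta/4,\gamma)$.
3. Estimate the mean of the selected action from $n$ fresh samples.

Since $m\lceil A/m\rceil\le2A$, the total cost is as claimed.

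Fix a pair, and call an action *bad* if its first empirical mean is off by more than $\Delta/4$. By Hoeffding's inequality, each action is bad with probability at most $\gamma$. By Markov's inequality, except with probability $\gamma+m\gamma$, a fixed maximizer is not bad and fewer than $A/m$ actions are bad.

In that case, either the maximizer is shortlisted, or some shortlisted action is not bad and has an empirical mean at least as large. Either way, the shortlist contains an action within $\Delta/2$ of the maximum. The last two steps add an error of at most $\Delta/2$, except with probability $2\gamma$. A union bound over the pairs gives a failure probability of at most $m(m+3)\gamma\le\delta'$. ∎
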